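# The Limits of Prior Choice for Thompson Sampling in Parametric Bandit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) can be suboptimal in uniform and Gaussian bandits when its prior is chosen badly. In both models, optimality is restored by changing the prior or by truncating the scale estimator (TS-T). This has raised the question of whether every model admits a prior that performs well. We determine the best general guarantee that a prior on the model can give. We first construct a one-parameter family of uniform distributions on which no independent full-support prior gives TS or TS-T logarithmic regret. On some instance, the expected regret is not even $\mathcal O(\log T\log\log T)$. On a subfamily, the same holds for every prior, including priors that couple the arms. A Gaussian example shows that the failure does not depend on non-regular likelihoods. We then show that these examples are the worst possible. Every model in a class that includes all location-scale families has a prior with regret $\mathcal O(\log T(\log\log T)^{1+\epsilon})$. More precisely, a rate $\psi(\log\log T)\log T$ can be guaranteed on all such models if and only if $\sum_j 1/\psi(j)<\infty$.

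## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and sees a reward from that arm only. The reward distributions are unknown members of a known model. Performance is measured by the *regret* against the best arm. In typical models, the smallest achievable expected regret on a fixed instance has order $\log T$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

Thompson sampling (TS) draws each arm's distribution from the posterior and plays the arm with the largest sampled mean (Thompson, 1933). With the Jeffreys prior, it is asymptotically optimal in one-dimensional canonical exponential families (Korda et al., 2013). With several parameters, its optimality depends on the prior, as was shown for Gaussian models (Honda and Takemura, 2014) and Pareto models (Lee et al., 2023b).

Lee, Chiang, and Sugiyama (2023a) found the same dependence in uniform models with location $\mu$ and scale $\sigma$: the prior $\sigma^{-k}$ is optimal for $k<1$ and suboptimal for $k\ge1$. They repaired the reference and Jeffreys priors with a variant called TS with Truncation (TS-T), which they expected to extend to models with sufficient statistics of fixed dimension. Their motivating question was whether some choice of prior works well in general bandit models.

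These lower bounds concern particular priors, and in each model another prior succeeds. They therefore leave open the following quantitative version of that question:

> If the prior may be chosen freely on the given model, what order of regret can TS guarantee on every instance?

We show that the answer is larger than $\log T$, and we identify it exactly. Table 1 places the results in context.

| Model | Priors | Policy | Expected regret | Source |
|---|---|---|---|---|
| All uniform laws | $\sigma^{-k}$, $k<1$ | TS, TS-T | optimal | Lee et al. (2023a) |
| All uniform laws | $\sigma^{-k}$, $k\ge1$ | TS / TS-T | suboptimal / optimal | Lee et al. (2023a) |
| Uniform arc $\mathcal U$ | all independent full-support | TS, TS-T | not $\mathcal O(\log T\log\log T)$ | Thm. 1 |
| Uniform submodel $\mathcal U_0$ | all | TS, TS-T | not $\mathcal O(\log T\log\log T)$ | Thm. 2 |
| Gaussian submodel $\mathcal G$ | all independent full-support | TS, TS-T | not $\mathcal O(\log T\log\log T)$ | Thm. 3 |
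| Any tame model | a suitable one | TS | $\mathcal O(\log T(\log\log T)^{1+\epsilon})$ | Thm. 4, Cor. 5 |

*Table 1: Upper bounds hold on every instance, and lower bounds on at least one. Tame models are defined in Section 2 and include all the other models in the table.*

Our contributions are as follows:

- We construct models in which logarithmic regret is achievable, but not by TS with any prior on the model. To our knowledge, no such example was known.
- We show that truncating the scale estimator does not help, although the examples have two-dimensional sufficient statistics.
- We prove a matching upper bound for a broad class of models. It needs no Fisher regularity or conjugacy, and its prior is constructed without reference to a parameterization.

## 2 Preliminaries

This section fixes the bandit problem and the class of models.

### 2.1 Problem Formulation

A *model* $\mathcal M$ is a set of distributions $P$ on $\mathbb R$ with finite means $\mu(P)$. We equip it with the total variation topology. An *instance* is $\nu=(\nu_1,\dots,\nu_K)\in\mathcal M^K$, where $K\ge2$. Write $\mu_i=\mu(\nu_i)$, $\Delta_i=\max_l\mu_l-\mu_i$, and $\Delta_{\max}=\max_i\Delta_i$.

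We regard all rewards as drawn in advance, and $X_{i,n}$ denotes the first $n$ rewards of arm $i$. If $N_i(t)$ counts the plays of arm $i$ before round $t$, then

$$\mathrm{Reg}(T)=\sum_{i=1}^K\Delta_iN_i(T+1).$$

Policies do not know the horizon unless we say so.

### 2.2 Tame Models

Let $d_{\mathrm K}$ denote the Kolmogorov distance, that is, the supremum distance between distribution functions. We call $\mathcal M$ *tame* if it is a countable union of compact sets and $\mu$ is $d_{\mathrm K}$-continuous on $\mathcal M$.

Every location-scale family with a density and a finite mean is tame. Indeed, the law is continuous in the parameters in total variation, and weak convergence within the family forces the parameters to converge. The same holds for any subfamily with a $\sigma$-compact parameter set, and for the Pareto model with shape greater than one.

## 3 Thompson Sampling and the Choice of Priors

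This section defines the policies and then constructs the hard models.

### 3.1 Priors on a Model

A *prior* is a Borel probability measure on $\mathcal M^K$. We consider only priors for which the posterior is defined, meaning that the marginal likelihood is almost surely positive on every instance.

An *independent full-support prior* is a product $\pi_1\otimes\dots\otimes\pi_K$ in which each factor charges every nonempty open subset of $\mathcal M$. The factors may differ, and they may be singular or have atoms.

### 3.2 Thompson Sampling with and without Truncation

As in Lee et al. (2023a), TS begins by playing each arm $n_0\ge2$ times. The value of $n_0$ is arbitrary in all our results. In each later round, TS draws an instance from the posterior and plays the arm with the largest sampled mean $\tilde\mu_i(t)$. Ties are broken uniformly at random.

Let $\hat\sigma_{i,n}$ be the range of $X_{i,n}$ for uniform rewards, and its empirical standard deviation for Gaussian rewards. Fix levels $\tau_n\in[0,1]$ with $\tau_n\to0$. By *TS-T* we mean any policy that makes the same initial plays and then acts as TS in every round where

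$$\hat\sigma_{i,N_i(t)}\ge\tau_{N_i(t)}\qquad\text{for all } i .$$

Its behavior in other rounds is unrestricted. The truncations of Lee et al. (2023a) correspond to $\tau_n=n^{-1}$ and $\tau_n=n^{-1/2}$. TS itself is the case $\tau_n\equiv0$.

### 3.3 General Design Idea of the Hard Models

We first give an informal account. Suppose that the first $n$ rewards of the best arm resemble a sample from a *decoy*, by which we mean a member of the model with a low mean. This has exponentially small probability, but TS then neglects the best arm for an exponentially long time. The two exponents cancel if, among the laws with a high mean, the true law explains these rewards best. The expected delay is then governed by the reciprocal of the prior mass near the true law.

We arrange for the best explanation to move whenever $n$ doubles. For $n\approx2^j$ it lies in an interval $I_j$, and these intervals have bounded overlap. At a horizon with $\log T\asymp2^j$, some law in $I_j$ therefore incurs regret of order at least $\log T/\pi(I_j)$. However, every prior satisfies $\sum_j\pi(I_j)<\infty$. Placing such intervals densely produces a single instance that is bad at infinitely many horizons. Truncation is never triggered on these samples, because they have an ordinary spread.

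### 3.4 Comparison with Different Approaches

Bounding regret below by the time for which the best arm is neglected goes back to Honda and Takemura (2014). Their proof and that of Lee et al. (2023a) use a nearly degenerate initial sample, whereas ours uses sample sizes of order $\log T$. Other negative results concern priors with little mass on the truth (Liu and Li, 2016) or structured action sets (Lattimore and Szepesvári, 2017; Zhang and Combes, 2021). Baire category was used to exhibit failures of Bayesian procedures by Freedman (1965).

Existing logarithmic bounds for general models use, for example, finitely supported priors (Gopalan et al., 2014), log-concavity (Mazumdar et al., 2020), or fractional posteriors (Jaiswal et al., 2023). Sellke and Valiant (2026) show that TS makes at most twice as many mistakes as any policy, on average over an independent prior. That guarantee does not control every fixed instance.

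Our upper bound combines the regret decomposition of Agrawal and Goyal (2013), the testing argument of Schwartz (1965), and the minimax inequality of Fan (1972). Minimax arguments have been used before to turn Bayesian bounds into frequentist ones, for example by Xu and Zeevi (2023), who choose a new belief in each round. Here the result must be a single prior, updated only by Bayes' rule.

### 3.5 Analytical Expressions of the Hard Models

Enumerate $\mathbb Q_0=\mathbb Q\cap[0,1)$ as $r_1=0,r_2,r_3,\dots$. For $u\in[0,1]$, define

$$\beta(u)=\sum_{k\ge1}2^{-k}\sqrt{(u-r_k)_+},\qquad G(u)=\frac u2+\frac12\sum_{k:\,r_k\le u}2^{-k}.$$

Both functions are strictly increasing with values in $[0,1]$. The function $G$ jumps at each $r\in\mathbb Q_0$, where we set $G(0-)=0$. The function $\beta$ satisfies $\beta(0)=0$ and $|\beta(u)-\beta(u')|\le|u-u'|^{1/2}$. It is also steep to the right of each $r=r_k$. With $c_r=2^{-k-1}$, its $k$-th summand gives

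$$\beta(u')-\beta(u)\ge c_r\,\frac{u'-u}{\sqrt\delta}\qquad\text{for } r\le u\le u'\le r+\delta\le1. \tag{1}$$

Each model below contains a curve of laws $(P_u)_{u\in[0,1]}$ with high means, a law $R$ with an intermediate mean, and a set of decoys.

#### Uniform Bandits

Identify the uniform law $\mathrm{Uni}(a,b)$ on $[a,b]$ with the point $(a,b)$. Let

$$P_u=\mathrm{Uni}\big(u,\;u+20e^{-\beta(u)}\big),\qquad R=\mathrm{Uni}(-20,26),$$

$$\mathcal D=\{\mathrm{Uni}(a,2+s):a\in[0,1],\ G(a-)\le s\le G(a)\}.$$

The decoys in $\mathcal D$ have means at most $2$, while $\mu(R)=3$ and $\mu(P_u)\ge10/e>3$.

Let $\mathcal U$ be the union of $\mathcal D$, the curve $\{P_u\}$, and the polygonal path

$$(0,2)\to(-20,2)\to(-20,26)\to(0,20),$$

which joins them through $R$. This is a simple arc, and it is rectifiable because $G$ and $\beta$ are monotone. Parameterizing by normalized arc length, we can write

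$$\mathcal U=\{\mathrm{Uni}(a(\theta),b(\theta)):\theta\in[0,1]\},$$

an identifiable one-parameter family with Lipschitz endpoints. We also use the subfamily

$$\mathcal U_0=\{P_u:u\in[0,1]\}\cup\{R\}\cup\{Q_r:r\in\mathbb Q_0\},\qquad Q_r=\mathrm{Uni}(r,2+G(r)).$$

Every member of $\mathcal U$ has density at least $1/46$ on $(1,2)$. An improper prior would therefore give an improper posterior with positive probability, so nothing is lost by considering proper priors on these two models.

#### Gaussian Bandits

For $u\in[0,1]$, put $v=1+\beta(u)\in[1,2]$, and let $s>1$ solve

$$\frac12\Big(v^2s+\log s+\frac1s\Big)=3+\int_0^{v-1}\beta^{-1}(z)\,\mathrm dz. \tag{2}$$

The right side lies in $[3,4]$. The left side is at most $5/2$ at $s=1$ and increases to infinity. Hence $s$ is unique, is continuous in $u$, and is at most $8$.

Writing $\mathrm{Gaussian}(\mu,\sigma)$ for the normal law with standard deviation $\sigma$, let

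$$P_u=\mathrm{Gaussian}(vs,\sqrt s),\qquad R=\mathrm{Gaussian}(1,e^5),\qquad Q_r=\mathrm{Gaussian}\big(r,\sqrt{1-r^2}\big).$$

We set $\mathcal G=\{P_u:u\in[0,1]\}\cup\{R\}\cup\{Q_r:r\in\mathbb Q_0\}$. Again $\mu(Q_r)<\mu(R)<\mu(P_u)$.

All three models are tame.

## 4 Main Results

This section states the results. The theorems are proved in the appendix.

Throughout, $\psi:\mathbb R\to(0,\infty)$ is nondecreasing. We say that a policy *exceeds $\psi$* on an instance if

$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\psi(\log\log T)\,\log T}=\infty .$$

A statement holds for *generic* $u$ if it holds on a countable intersection of dense open subsets of $[0,1]$.

**Theorem 1.** *Suppose that $\sum_{j\ge1}1/\psi(j)=\infty$. Consider TS or TS-T on $\mathcal U$ with any independent full-support prior. For generic $u$, the policy exceeds $\psi$ on the instance $(P_u,R,\dots,R)$.*

*If, in addition, $\pi_1$ has a bounded density with respect to arc length, then for generic $u$,*

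$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{(\log T)^\alpha}=\infty\qquad\text{for every }\alpha<3/2 .$$

Taking $\psi(x)=\max(1,x)$ shows that the regret is not $\mathcal O(\log T\log\log T)$. The second statement applies in particular to the uniform prior on the parameter $\theta$.

These instances are not intrinsically difficult. Rewards are bounded, so UCB has logarithmic regret on all of $\mathcal U^K$ (Auer et al., 2002). Moreover, Theorem 1 of Lee et al. (2023a) gives logarithmic regret on these very instances for TS with the flat prior on the whole location-scale half-plane. That prior succeeds by giving weight to parameters that the agent knows to be impossible.

On the subfamily $\mathcal U_0$, both independence and full support can be dropped.

**Theorem 2.** *Suppose that $\sum_{j\ge1}1/\psi(j)=\infty$. For TS or TS-T with any prior on $\mathcal U_0^K$, there is an instance in $\mathcal U_0^K$ on which the policy exceeds $\psi$.*

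The next theorem shows that parameter-dependent supports are not needed.

**Theorem 3.** *Suppose that $\sum_{j\ge1}1/\psi(j)=\infty$. Consider TS or TS-T on $\mathcal G$ with any independent full-support prior. For generic $u$, the policy exceeds $\psi$ on $(P_u,R,\dots,R)$.*

In these lower bounds, the prior has to divide its mass among horizons. The following theorem shows that any such division can be realized, in any tame model.

**Theorem 4.** *Let $\mathcal M$ be tame, and let $(w_T)_{T\ge2}$ be nonnegative with $\sum_Tw_T\le1$. There is a full-support probability measure $\pi$ on $\mathcal M$ with the following property. For all $K$ and $n_0$, every instance $\nu\in\mathcal M^K$, and every $T$ with $w_T>0$, TS with the prior $\pi^{\otimes K}$ satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le\Delta_{\max}\Big(Kn_0+C(\mathcal M,\nu)\frac{\log T}{w_T}\Big).$$

*The constant $C(\mathcal M,\nu)$ is finite and depends on neither $T$ nor the weights.*

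Combining the two directions answers the question posed in the introduction.

**Corollary 5.** *For each $K\ge2$, the following are equivalent.*

1. *Every tame model has a prior under which TS has expected regret $\mathcal O(\psi(\log\log T)\log T)$ on every instance.*
2. *$\sum_{j\ge1}1/\psi(j)<\infty$.*

*Proof.* Theorem 2 shows that the first statement implies the second. Conversely, apply Theorem 4 with weight proportional to $1/\psi(j)$ on $T_j=\lfloor\exp(e^{j+1})\rfloor$ for $j\ge1$. If $j\le\log\log T<j+1$, then $T\le T_j$, $\log T_j\le e\log T$, and $\psi(j)\le\psi(\log\log T)$. The bound follows because regret is nondecreasing in $T$. ∎

Theorem 4 has two further consequences.

(i) If the prior may depend on the horizon, then the choice $w_T=1$ gives regret $\mathcal O(\log T)$. The extra factor is therefore the cost of using one prior for all horizons.

(ii) The limit superior in the lower bounds for arbitrary priors cannot be replaced by a limit inferior when $\psi$ is unbounded. Given any $g(T)\to\infty$, put weight $2^{-j}$ on a horizon $T_j$ with $g(T_j)\ge4^j$. Along these horizons, the regret is $o(g(T)\log T)$ on every instance.

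## 5 Conclusion

We have shown that the success of prior selection and truncation in the full uniform and Gaussian models does not extend even to their submodels. The rates that a prior can guarantee in general are exactly those that pass the summability test of Corollary 5.

Our hard models are purpose-built, and the lower bounds concern priors carried by the model. They do not cover modifications that stay active on ordinary samples, such as posterior inflation. The prior in Theorem 4 comes from an existence argument, and we make no claim about its leading constant. Finding a computable prior with the same rate remains open.

## Appendix A. Proofs of the Suboptimality of TS and TS-T

The three lower bounds share one argument. We present it first and then verify its hypotheses in each model.

### A.1 Proof Outline of Theorems 1, 2, and 3

Fix the policy. Let $\mathbb P_u$ and $\mathbb E_u$ refer to the instance $(P_u,R,\dots,R)$, and let $f_u^n$ be the joint density of $n$ rewards from $P_u$.

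For $n>n_0$, let $W_n$ count the rounds in which $N_1(t)=n$ and arm 1 is not played. Set $W_n=\infty$ if arm 1 is never played $n$ times.

**Definition 6.** A point $r\in\mathbb Q_0$ is *hard* if there are a finite measure $\lambda$ on $[0,1]$, constants $c,C>0$, and, for all sufficiently large $j$, the following objects:

- an interval $I_j\subset[0,1]$ and points $u_j^-,u_j^+\in I_j$;
- for each $n\in[2^j,2^{j+1})$, a probability density $q_n$ on $\mathbb R^n$ and a Borel set $E_n\subset\{q_n>0\}$.

They must satisfy four conditions.

**(H1)** The intervals $I_j$ converge to the point $r$, and no point belongs to more than $C$ of them.

**(H2)** $\int_{E_n}q_n\ge c$.

**(H3)** On $E_n$, we have $q_n\le e^{Cn}f^n_{u_j^-}$ and

$$f_u^n\le2^{-j}\big(f^n_{u_j^-}+f^n_{u_j^+}\big)\qquad\text{for all }u\notin I_j .$$

**(H4)** Let $m_n=\int f_u^n\,\lambda(\mathrm du)$. For every $u$, every $k\ge1$, and $P_u^{\otimes n}$-almost every $x\in E_n$,

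$$\mathbb P_u[W_n\ge k\mid X_{1,n}=x]\ge c\Big(1+\frac{m_n(x)}{q_n(x)}\Big)^{-k}.$$

The theorems follow from three lemmas.

**Lemma 7.** *Let $r$ be hard, and put $A_j=\lambda(I_j)+2^{-j}$. There are constants $c',C'>0$, horizons $T_j\to\infty$, and points $u_j\in I_j$ such that, for all large $j$,*

$$\log T_j\le C'2^j\qquad\text{and}\qquad\mathbb E_{u_j}[\mathrm{Reg}(T_j)]\ge c'\,2^j/A_j .$$

**Lemma 8 (uniform bandits).** *In the setting of Theorem 1, every $r\in\mathbb Q_0$ is hard. If $\pi_1$ has a bounded density, one can take $A_j=\mathcal O(2^{-j/2})$. In the setting of Theorem 2, $r$ is hard whenever the prior has an atom at $(Q_r,R,\dots,R)$.*

**Lemma 9 (Gaussian bandits).** *In the setting of Theorem 3, the hard points are dense in $[0,1]$.*

*Proof of Theorems 1 and 3.* By Lemmas 8 and 9, the hard points are dense. For an integer $M\ge3$, define

$$O_M=\big\{u:\ \mathbb E_u[\mathrm{Reg}(T)]>M\,\psi(\log\log T)\log T\ \text{ for some }T\ge M\big\}.$$

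For fixed $T$, the expected number of suboptimal plays is the integral of a fixed bounded function against $P_u^{\otimes T}$. It is therefore continuous in $u$. The gap $\mu(P_u)-\mu(R)$ is also continuous, so $O_M$ is open.

Let $r$ be hard. By (H1), $\sum_jA_j<\infty$. Since $\sum_j1/\psi(j)=\infty$, it follows that $\liminf_jA_j\psi(j)=0$. For large $j$ we have $\log\log T_j\le j$, and Lemma 7 gives

$$\frac{\mathbb E_{u_j}[\mathrm{Reg}(T_j)]}{\psi(\log\log T_j)\log T_j}\ge\frac{c'}{C'A_j\psi(j)} .$$

Thus $u_j\in O_M$ for infinitely many $j$. As $u_j\to r$, the set $O_M$ is dense. The policy exceeds $\psi$ for every $u\in\bigcap_MO_M$, and this intersection is dense by Baire's theorem.

In the bounded-density case, Lemmas 7 and 8 give $\mathbb E_{u_j}[\mathrm{Reg}(T_j)]\ge c''(\log T_j)^{3/2}$ for some $c''>0$. Repeat the argument with $(\log T)^\alpha$ in the definition of $O_M$, and intersect over rational $\alpha<3/2$. ∎

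*Proof of Theorem 2.* Let $S$ be the set of $r$ for which the prior has an atom at $(Q_r,R,\dots,R)$. If $S$ is dense in $[0,1]$, then the preceding proof applies.

Otherwise, choose $r\in\mathbb Q_0$ and $\eta>0$ with $(r-\eta,r+\eta)\subset(0,1)\setminus S$. On the instance $(Q_r,R,\dots,R)$, the following events occur together with positive probability:

- For each $i\ge2$, the first reward of arm $i$ exceeds $25$ and the second is below $24$.
- The first reward of arm 1 is below $r+\eta$ and the second exceeds $2+G(r-\eta)$.

All ranges then exceed $1$, so the policy acts as TS after the initial plays. The first event identifies arms $2,\dots,K$ as $R$. The second gives zero likelihood to $Q_{r'}$ for every $r'\in S$. Since the decoys are countable, they receive no posterior mass.

Hence $\tilde\mu_1(t)\ge3=\tilde\mu_i(t)$ in every later round. The suboptimal arm 1 is then played with probability at least $1/K$ in each round, and the expected regret is linear.

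Finally, divergence of $\sum_j1/\psi(j)$ implies that $\psi(j)\le j^2$ for infinitely many $j$. Taking $T=\lfloor\exp(e^j)\rfloor$ for these $j$ shows that the policy exceeds $\psi$. ∎

### A.2 Proof of Lemma 7

Let $H_j=\lceil\exp((C+1)2^{j+1})\rceil$ and $T_j=2^{j+1}(H_j+1)$. Let $Z_j$ count the suboptimal plays in the first $T_j$ rounds. On every trajectory,

$$Z_j\ge\sum_{n=2^j}^{2^{j+1}-1}\min(W_n,H_j). \tag{3}$$

Indeed, if arm 1 is played at least $2^{j+1}$ times in these rounds, then all the waiting periods in the sum are completed by round $T_j$. Otherwise, $Z_j\ge2^{j+1}H_j$.

Write $|\lambda|$ for the total mass of $\lambda$, and define a measure on $I_j$ by

$$\lambda_j=\lambda|_{I_j}+2^{-j}(1+|\lambda|)\big(\delta_{u_j^-}+\delta_{u_j^+}\big).$$

Its mass is at most $2(1+|\lambda|)A_j$. Put $\bar m_n=\int f_u^n\,\lambda_j(\mathrm du)$. By (H3), on $E_n$ we have $m_n\le\bar m_n$ and

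$$0<\Lambda:=\frac{q_n}{\bar m_n}\le2^je^{Cn}\le H_j .$$

Consequently, $(1+1/\Lambda)^{H_j}\ge2$. For $x\in E_n$, (H4) now gives

$$\mathbb E_u[\min(W_n,H_j)\mid X_{1,n}=x]\ge c\sum_{k=1}^{H_j}\Big(1+\frac1\Lambda\Big)^{-k}=c\Lambda\Big(1-\Big(1+\frac1\Lambda\Big)^{-H_j}\Big)\ge\frac{c\Lambda}2 .$$

Integrate first over $x$ and then over $u$. The likelihoods cancel, and (H2) yields

$$\int\mathbb E_u[\min(W_n,H_j)]\,\lambda_j(\mathrm du)\ge\frac c2\int_{E_n}\frac{q_n}{\bar m_n}\,\bar m_n\ge\frac{c^2}2 .$$

By (3), $\int\mathbb E_u[Z_j]\,\lambda_j(\mathrm du)\ge c^22^{j-1}$. Hence some $u_j\in I_j$ satisfies

$$\mathbb E_{u_j}[Z_j]\ge\frac{c^2\,2^j}{4(1+|\lambda|)A_j}.$$

Multiplying by $\min_u(\mu(P_u)-\mu(R))>0$ completes the proof. ∎

### A.3 Proof of Lemma 8

We treat the two settings together.

- For Theorem 1, $\pi_1$ is the prior of arm 1, and $\mathcal D_r$ is the set of decoys with left endpoint $r$. This is a nondegenerate subarc of $\mathcal U$.
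- For Theorem 2, set $\pi_1(B)=\pi(B\times\{R\}^{K-1})$, where $\pi$ is the joint prior, and let $\mathcal D_r=\{Q_r\}$.

In both cases, $\kappa=\pi_1(\mathcal D_r)>0$. Let $q_n$ be the joint density of $n$ rewards from a law drawn from $\kappa^{-1}\pi_1|_{\mathcal D_r}$, and define

$$\lambda(B)=\kappa^{-1}\big(\pi_1(\{P_u:u\in B\})+\mathbf 1[0\in B]\big). \tag{4}$$

With $\rho=2^{-j}$, take $I_j=[r+\rho,r+3\rho]$ and $u_j^\pm=r+2\rho$. Writing $x^{(1)}$ and $x^{(n)}$ for the smallest and largest coordinates of $x$, let

$$E_n=\big\{x:\ q_n(x)>0,\ \ r+2\rho\le x^{(1)}\le r+3\rho,\ \ x^{(n)}\ge r+3\rho+1\big\}\subset[0,3]^n .$$

**(H1).** The intervals converge to $r$, and each point lies in at most two of them.

**(H2).** A member of $\mathcal D_r$ is uniform on $[r,r+L]$ with $1<2-r\le L\le3$. Consider the event that exactly one reward lies in $[r+2\rho,r+3\rho]$ and all the others lie above this interval. Its probability is

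$$\frac{n\rho}L\Big(1-\frac{3\rho}L\Big)^{n-1}\ge\frac13(1-3\rho)^{2/\rho}\longrightarrow\frac{e^{-6}}3 .$$

The probability that $x^{(n)}<r+3\rho+1$ is at most $((1+3\rho)/(2-r))^n$, which tends to zero. Both estimates are uniform over $\mathcal D_r$, so (H2) follows.

**(H3).** For $x\in[0,3]^n$,

$$f_u^n(x)=20^{-n}e^{n\beta(u)}\,\mathbf 1[u\le x^{(1)}].$$

On $E_n$, this vanishes for $u>r+3\rho$. For $u<r+\rho$, inequality (1) and $n\rho\ge1$ give

$$\frac{f_u^n}{f^n_{r+2\rho}}\le e^{-n(\beta(r+2\rho)-\beta(r+\rho))}\le\exp\big(-c_r2^{(j-1)/2}\big)\le2^{-j}$$

for large $j$. Also, $q_n\le1\le20^nf^n_{r+2\rho}$ on $E_n$.

**(H4).** Let $\mathcal E$ be the event that, for each $i\ge2$, the first reward of arm $i$ exceeds $25$ and the second is below $24$. It is independent of the rewards of arm 1, and its probability is a positive constant. On $\mathcal E\cap\{X_{1,n}\in E_n\}$, all ranges are at least $1$ while $N_1(t)=n$. The policy therefore acts as TS throughout that period.

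Any law in $\mathcal U$ that can produce a reward above $25$ has mean above $5/2$. Thus arm 1 can be played only if its sample lies in

$$\mathcal U^+=\{P\in\mathcal U:\mu(P)>5/2\}.$$

In both settings, that sample follows the posterior computed from $\pi_1$. For Theorem 2, this is because $\mathcal E$ identifies the other arms as $R$.

Each member of $\mathcal U^+$ is either some $P_u$ or a point of the polygonal path whose support has length at least $20$. In the latter case, its likelihood on $E_n$ is at most $20^{-n}=f_0^n$. By (4), the unnormalized posterior mass of $\mathcal U^+$ is therefore at most $\kappa m_n$. That of $\mathcal D_r$ equals $\kappa q_n$.

Hence, in each round of the waiting period, arm 1 is skipped with conditional probability at least $(1+m_n/q_n)^{-1}$. If the period never begins, then $W_n=\infty$. This proves (H4) for any $c\le\mathbb P[\mathcal E]$.

**Bounded densities.** Since $\beta$ is monotone and $1/2$-Hölder, the arc $\{P_u:u\in I_j\}$ has length at most $4\rho+20\sqrt{2\rho}$. Moreover, $0\notin I_j$. A bounded density therefore gives $\lambda(I_j)=\mathcal O(2^{-j/2})$. ∎

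### A.4 Proof of Lemma 9

For each nonempty open interval $J\subset(0,1)$, the set $\{Q_r:r\in J\cap\mathbb Q_0\}$ is countable and open in $\mathcal G$. It therefore contains an atom of $\pi_1$. It suffices to show that $r$ is hard whenever $\kappa=\pi_1(\{Q_r\})>0$.

Let $q_n$ be the density of $Q_r^{\otimes n}$, and define $\lambda$ by (4). Put

$$y_1=\frac1n\sum_{l=1}^nx_l,\qquad y_2=\frac1n\sum_{l=1}^nx_l^2-1,\qquad\rho=2^{-j/2}.$$

Take $I_j=[r+\rho,r+8\rho]$, $u_j^-=r+2\rho$, $u_j^+=r+7\rho$, and

$$E_n=\{x:\ r+4\rho\le y_1\le r+5\rho,\ |y_2|\le\rho\}.$$

**(H1).** The intervals converge to $r$, and each point lies in at most seven of them.

**(H2).** Under $Q_r^{\otimes n}$, the vector $\sqrt n(y_1-r,y_2)$ converges in law to a centered nondegenerate Gaussian. The convergence is uniform over rectangles, because the limiting distribution function is continuous. The event $E_n$ says that this vector lies in $t\cdot([4,5]\times[-1,1])$, where $t=\rho\sqrt n\in[1,\sqrt2]$. Its probability is therefore bounded away from zero for large $j$.

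**(H3).** By (2),

$$\ell(u):=\frac1n\log f_u^n(x)+\frac12\log2\pi=vy_1-\frac{y_2}{2s}-3-\int_0^{v-1}\beta^{-1}(z)\,\mathrm dz .$$

In particular, $\ell(u)\ge-5$ on $E_n$ for every $u$. Since $Q_r$ has a bounded density, this gives $q_n\le e^{Cn}f^n_{u_j^-}$ for a suitable $C$.

Regard $s$ and $\ell$ as functions of $v$. Implicit differentiation of (2) gives

$$\frac{\mathrm ds}{\mathrm dv}=\frac{2(u-vs)}{v^2+s^{-1}-s^{-2}},\qquad\text{so}\qquad\Big|\frac{\mathrm ds}{\mathrm dv}\Big|\le2s .$$

It follows that

$$\Big|\frac{\mathrm d\ell}{\mathrm dv}-(y_1-u)\Big|\le\frac{|y_2|}s\le|y_2| .$$

On $E_n$, the derivative $\mathrm d\ell/\mathrm dv$ is thus at least $\rho$ when $u\le u_j^-$, and at most $-\rho$ when $u\ge u_j^+$.

By (1), $v$ increases by at least $c_r\sqrt{\rho/8}$ across each of $[r+\rho,u_j^-]$ and $[u_j^+,r+8\rho]$. Since $n\ge\rho^{-2}$, every $u\notin I_j$ satisfies

$$\frac{f_u^n}{\max\big(f^n_{u_j^-},f^n_{u_j^+}\big)}\le\exp\big(-n\rho\,c_r\sqrt{\rho/8}\big)\le\exp\big(-c_r2^{j/4}/\sqrt8\big)\le2^{-j}$$

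for large $j$.

**(H4).** We first control the suboptimal arms. Let

$$\mathcal E=\{\hat\sigma_{i,m}\ge4\ \text{ for all }i\ge2\text{ and }m\ge2\}.$$

To see that $\mathbb P[\mathcal E]>0$, consider one such arm, with rewards $z_1,z_2,\dots$. We have

$$m\hat\sigma_{i,m}^2\ge\tfrac12(z_1-z_2)^2+S_m,$$

where $S_m$ is the centered sum of squares of $z_3,\dots,z_m$ and $S_2=0$. By the strong law, $\inf_m(S_m-16m)>-\infty$ almost surely. The variable $(z_1-z_2)^2$ is unbounded and independent of this infimum. So each arm satisfies the requirement with positive probability, and the arms are independent.

Assume that $\mathcal E$ holds. Fix a decoy $Q_{r'}$ and put $V=m^{-1}\sum_{l\le m}(z_l-r')^2\ge16$. For $\sigma\le1$, we have $-\log\sigma-V/(2\sigma^2)\le-V/2$. Also, $m^{-1}\sum_{l\le m}(z_l-1)^2\le2V+2$. The log-likelihood ratio of $Q_{r'}$ to $R$ is therefore at most

$$m\big(-V/2+5+(V+1)e^{-10}\big)\le-m .$$

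The law $R$ is isolated in $\mathcal G$, so $\kappa'=\min_i\pi_i(\{R\})>0$. After $m$ plays, an arm $i\ge2$ thus samples a law other than a decoy with probability at least $(1+e^{-m}/\kappa')^{-1}$.

Now suppose also that $X_{1,n}\in E_n$. Then $\hat\sigma_{1,n}^2=1+y_2-y_1^2$ tends to $1-r^2>0$, uniformly on $E_n$. For large $j$, the policy therefore acts as TS while $N_1(t)=n$.

The likelihood of $R$ for arm 1 is at most $(2\pi)^{-n/2}e^{-5n}\le f_0^n$. By (4), the unnormalized posterior mass outside the decoys is at most $\kappa m_n$. Hence arm 1 samples a decoy with probability at least $(1+m_n/q_n)^{-1}$.

Arm 1 is skipped whenever it samples a decoy and some other arm does not. In the $l$-th round of the waiting period, some other arm has been played at least $l/K$ times. Since the posterior samples are independent across arms,

$$\mathbb P_u[W_n\ge k\mid X_{1,n}=x]\ge\mathbb P[\mathcal E]\,\prod_{l\ge1}\Big(1+\frac{e^{-l/K}}{\kappa'}\Big)^{-1}\cdot\Big(1+\frac{m_n(x)}{q_n(x)}\Big)^{-k}.$$

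The infinite product is positive, which proves (H4). ∎

## Appendix B. Proof of the Upper Bound

### B.1 Proof Outline of Theorem 4

We bound the regret by a sum of single-arm costs. These costs are logarithmic on average under any prior. We then choose a prior for which the average bound becomes a pointwise one.

Write $\mathcal M=\bigcup_{k\ge1}\mathcal M_k$ with each $\mathcal M_k$ nonempty and compact. Fix a dense sequence $(P^{(k)})$ in $\mathcal M$. The measure $\xi=\sum_k2^{-k}P^{(k)}$ dominates $\mathcal M$, and we fix jointly measurable densities $f_P$ with respect to it.

Let $\mathcal C$ be the product over $k$ of the spaces of probability measures on $\mathcal M_k$, each with the weak topology. It is compact, convex, and metrizable. For $\eta=(\eta_k)\in\mathcal C$, define

$$\pi_\eta=\sum_{k\ge1}2^{-k-1}\big(\delta_{P^{(k)}}+\eta_k\big).$$

This probability measure has full support. For each $P\in\mathcal M$, the law $P^{\otimes n}$ is a total variation limit of laws $(P^{(k)})^{\otimes n}$. It is therefore absolutely continuous with respect to the marginal law of $n$ rewards under $\pi_\eta$, and the posterior is almost surely defined.

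A *ramp* is a function $h:\mathbb R\to[0,1]$ that passes linearly from $0$ to $1$, or from $1$ to $0$, between two rational points and is constant on either side. For a ramp $h$ and a rational $\delta>0$, let

$$B_h=\{P\in\mathcal M:h(\mu(P))<1\},\qquad V_{h,\delta}=\{P\in\mathcal M:d_{\mathrm K}(P,B_h)>2\delta\},$$

where the distance to the empty set is infinite.

Let $z_n=z_n^{\pi,h}$ be the posterior mean of $h(\mu(P))$ after $n$ rewards under the prior $\pi$. Define

$$\phi_T(z)=\min\{1,T(1-z)\}+\min\Big\{T,\frac{1-z}z\Big\},\qquad L^\pi_{h,T}(P)=\sum_{n\ge1}\mathbb E_P\big[\phi_T(z_n^{\pi,h})\big].$$

With $\phi_T(0)=1+T$, the function $\phi_T$ is continuous and nonincreasing on $[0,1]$.

**Lemma 10.** *For each instance $\nu$, there are ramps $h_i$ and rationals $\delta_i>0$ such that $\nu_i\in V_{h_i,\delta_i}$ and, for every $\pi=\pi_\eta$ and every $T$, TS with $\pi^{\otimes K}$ satisfies*

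$$\mathbb E[\mathrm{Reg}(T)]\le\Delta_{\max}\Big(Kn_0+\sum_{i=1}^KL^\pi_{h_i,T}(\nu_i)\Big).$$

**Lemma 11.** *For every $\pi=\pi_\eta$, every pair $(h,\delta)$, and every $T\ge2$,*

$$\int_{V_{h,\delta}}L^\pi_{h,T}\,\mathrm d\pi\le4\delta^{-2}\log T .$$

**Lemma 12.** *For fixed $h$, $T$, and $P$, the map $\eta\mapsto L^{\pi_\eta}_{h,T}(P)$ is lower semicontinuous on $\mathcal C$.*

We also use the following theorem.

**Fact 13 (Fan, 1972).** *Let $\mathcal C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $\Phi:\mathcal C\times\mathcal C\to\mathbb R$ is lower semicontinuous in its first argument and quasi-concave in its second. Then some $\eta^*\in\mathcal C$ satisfies $\sup_{\eta'}\Phi(\eta^*,\eta')\le\sup_\eta\Phi(\eta,\eta)$.*

*Proof of Theorem 4.* Enumerate the pairs $(h,\delta)$ as $(h^{(l)},\delta^{(l)})_{l\ge1}$, and let $V_l$ be the corresponding sets. With the convention $0\cdot\infty=0$, define

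$$F^\pi(P)=\sum_{l\ge1}\sum_{T\ge2}2^{-l}w_T\,\frac{(\delta^{(l)})^2}{4\log T}\,\mathbf 1[P\in V_l]\,L^\pi_{h^{(l)},T}(P).$$

Lemma 11 gives $\int F^{\pi_\eta}\,\mathrm d\pi_\eta\le1$ for every $\eta$. Let

$$\Phi(\eta,\eta')=\min\Big\{2,\ \sum_{k\ge1}2^{-k-1}\int F^{\pi_\eta}\,\mathrm d\eta_k'\Big\}.$$

This function is concave in $\eta'$ and satisfies $\Phi(\eta,\eta)\le1$. It is lower semicontinuous in $\eta$ by Lemma 12 and Fatou's lemma. Fact 13 therefore provides $\eta^*$ with $\Phi(\eta^*,\eta')\le1$ for all $\eta'$.

Set $\pi=\pi_{\eta^*}$. Taking $\eta_k'$ to be a point mass shows that $F^\pi(P)\le2^{k+1}$ for every $P\in\mathcal M_k$. Thus, whenever $P\in\mathcal M_k\cap V_l$ and $w_T>0$,

$$L^\pi_{h^{(l)},T}(P)\le\frac{2^{k+l+3}}{(\delta^{(l)})^2}\cdot\frac{\log T}{w_T}.$$

Substitute this bound into Lemma 10. The indices $k$ and $l$ needed for each arm depend only on the model and the instance, which proves the theorem. ∎

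### B.2 Proof of Lemma 10

The claim is trivial if all arms are optimal, so assume otherwise. Let arm 1 be optimal, and choose rationals $a<y<b$ strictly between the largest suboptimal mean and $\mu_1$.

For optimal arms, let $h_i$ rise from $0$ at $y$ to $1$ at $b$. For suboptimal arms, let $h_i$ fall from $1$ at $a$ to $0$ at $y$. Since $\mu$ is $d_{\mathrm K}$-continuous, $\nu_i\in V_{h_i,\delta_i}$ for some rational $\delta_i>0$.

Condition on all rewards, and let $p_{i,n}$ be the posterior probability of $\{\mu>y\}$ given $X_{i,n}$. After the initial plays, each suboptimal play is of one of two kinds.

**The played arm has $\tilde\mu_i(t)>y$.** For fixed $i$ and $n$, this happens at most once with $N_i(t)=n$. By a union bound over rounds, its probability is at most $\min(1,Tp_{i,n})$. Since $p_{i,n}\le1-z_n^{\pi,h_i}$, this is at most $\phi_T(z_n^{\pi,h_i})$.

**All sampled means are at most $y$.** Fix $n$. Let $Y$ count the sampling rounds $t\le T$ with $N_1(t)=n$ and $\max_{i\ne1}\tilde\mu_i(t)\le y$. In each such round, $\tilde\mu_1(t)>y$ has probability $p_{1,n}$. When this occurs, arm 1 is played, which can happen only once for this $n$. Hence $p_{1,n}\mathbb E[Y]\le1$.

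The expected number of rounds of the second kind with $N_1(t)=n$ is therefore at most

$$(1-p_{1,n})\,\mathbb E[Y]\le\min\Big\{T,\frac{1-p_{1,n}}{p_{1,n}}\Big\}\le\phi_T(z_n^{\pi,h_1}),$$

where we used $p_{1,n}\ge z_n^{\pi,h_1}$. Summing over $n$ and the arms, and then averaging over the rewards, proves the lemma. ∎

### B.3 Proof of Lemma 11

Draw $P$ from $\pi$, and then draw $n$ rewards from $P$. Write $V=V_{h,\delta}$. Since $h(\mu(P))=1$ on $V$, the posterior probability of $V$ is at most $z_n$. Therefore,

$$\mathbb E\big[\mathbf 1[P\in V]\,\phi_T(z_n)\big]\le\mathbb E[z_n\phi_T(z_n)]\le\mathbb E[z_n+(1-z_n)]=1. \tag{5}$$

For a second bound, let $\hat P_n$ be the empirical distribution, and put $\mathcal A=\{d_{\mathrm K}(\hat P_n,B_h)>\delta\}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$P^{\otimes n}\big[d_{\mathrm K}(\hat P_n,P)>\delta\big]\le2e^{-2n\delta^2}.$$

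It gives $P^{\otimes n}[\mathcal A^c]\le2e^{-2n\delta^2}$ for $P\in V$, and $P^{\otimes n}[\mathcal A]\le2e^{-2n\delta^2}$ for $P\in B_h$. Since $\mathcal A$ depends only on the rewards,

$$\begin{aligned}\mathbb E\big[\mathbf 1[P\in V](1-z_n)\big]&\le\mathbb P[P\in V,\mathcal A^c]+\mathbb E[\mathbf 1_{\mathcal A}(1-z_n)]\\&=\mathbb P[P\in V,\mathcal A^c]+\mathbb E\big[\mathbf 1_{\mathcal A}\big(1-h(\mu(P))\big)\big]\le4e^{-2n\delta^2}.\end{aligned}$$

Considering $z\ge1/2$ and $z<1/2$ separately shows that $\phi_T(z)\le3T(1-z)$. Together with (5), this yields

$$\int_VL^\pi_{h,T}\,\mathrm d\pi\le\sum_{n\ge1}\min\{1,12Te^{-2n\delta^2}\}\le\frac{1+\log(12T)}{2\delta^2}\le\frac{4\log T}{\delta^2}.\qquad∎$$

### B.4 Proof of Lemma 12

Fix $n$ and a bounded continuous function $g$ on $\mathcal M$. The map $P\mapsto g(P)f_P^{\otimes n}$ is continuous from $\mathcal M_k$ to $L^1(\xi^{\otimes n})$. By compactness and a partition of unity, it is a uniform limit of finite sums $\sum_lg_l(P)v_l$, where the $g_l$ are continuous real functions and $v_l\in L^1(\xi^{\otimes n})$.

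Its integral against $\eta_k$ is therefore continuous in $\eta_k$ in the $L^1$ norm. The weights $2^{-k-1}$ are summable, so the map

$$\eta\longmapsto\int g(P)f_P^{\otimes n}\,\pi_\eta(\mathrm dP)$$

is continuous from $\mathcal C$ to $L^1(\xi^{\otimes n})$.

The choices $g=h\circ\mu$ and $g=1$ give the numerator and denominator of $z_n^{\pi_\eta,h}$. For every $P\in\mathcal M$, the denominator is positive $P^{\otimes n}$-almost surely. Hence $z_n^{\pi_\eta,h}$ is continuous in $\eta$ with respect to convergence in $P^{\otimes n}$-probability.

Since $\phi_T$ is bounded and continuous, each term $\mathbb E_P[\phi_T(z_n^{\pi_\eta,h})]$ is continuous in $\eta$. A countable sum of nonnegative continuous functions is lower semicontinuous. ∎
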